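# The Complexity of Local Optimality for Squared Slack Variables in Conic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Squared slack variables turn a conic constraint $g(x)\in\mathcal K$ into the equation $g(x)=y\circ y$. The reformulated problem may have local minimizers that correspond to no local minimizer of the original one. We study how hard it is to detect such points when the original problem is linear. For second-order cones, deciding whether one exists is strongly NP-hard, even if the original problem is the minimization of a coordinate over a ball, with redundant constraints. Testing a given feasible point for local optimality, however, is polynomially equivalent to testing optimality in the original problem. It takes polynomial time if no conic constraint is active, or if the linear independence constraint qualification (LICQ) holds. For products of any fixed irreducible symmetric cone of rank at least three, the same test is $\forall\mathbb R$-complete, even if no conic constraint is active. For real semidefinite blocks of order three, it is coNP-hard under LICQ.

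**Keywords:** Computational complexity, local minimizers, second-order cone programming, slack variables, symmetric cones.

## 1 Introduction

A symmetric cone is the set of squares of a Euclidean Jordan algebra. A conic constraint can therefore be replaced by an equation in additional variables, which gives an ordinary nonlinear programming problem. Fukuda and Fukushima [7] analyzed this technique for second-order cones. They proved that a Karush-Kuhn-Tucker (KKT) point of the reformulation satisfying the second-order sufficient condition yields a KKT point of the original problem. Their converse result excludes the nonzero slack vectors whose first entry vanishes [7, Assumption 3.10]. The analysis was extended to semidefinite and symmetric cones in [11, 12].

It is natural to ask whether the sufficient condition can be weakened to local optimality. In fact, [7, Section 2] states that the local minimizers of the two problems correspond. Ding and Wright [5] showed by an example that the analogous statement in [11] is false. They proved that it holds when no two nonzero eigenvalues of the slack matrix sum to zero. For matrices of order two, this is the assumption of [7]. They also showed that nonsymmetric factors $FF^\top$ need no such condition. More generally, Levin, Kileel and Boumal [9] proved that a parametrization preserves local minimizers for all objective functions exactly when it is open. Li and Fukuda [10] recently used a related condition for the exponential cone.

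These results do not say what happens, for a given problem, at the excluded slack values. One may hope to replace the assumptions of [5, 7] by conditions that are necessary and sufficient, and still easy to check. The aim of this work is to determine how far this is possible. We consider linear conic problems, so that all the nonconvexity comes from the slack variables.

Our first result is that, unless P = NP, no polynomial-time condition describes the second-order cone programs whose reformulation has only global minimizers. For a given point, the answer depends on the cone. With second-order cones, local optimality can be decided by one convex feasibility problem, and by linear algebra if no constraint is active or LICQ holds. With semidefinite blocks of order three, it is intractable in both of these cases.

Testing local optimality is known to be hard for nonconvex quadratic programs and quartic polynomials [13]; see also [2]. To our knowledge, no such lower bound was known for the squared slack reformulation of a convex problem.

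Section 2 contains the definitions and two complexity lemmas. Section 3 treats the existence of spurious local minimizers. The test for a given point is studied in Section 4 for second-order cones, and in Section 5 for cones of higher rank. Section 6 contains final remarks.

## 2 Preliminaries

We write $z=(z_0,\bar z)\in\mathbb R\times\mathbb R^{m-1}$. The second-order cone $\mathcal K^m:=\{z: z_0\ge\|\bar z\|\}$, with $\mathcal K^1=\mathbb R_+$, is the cone of squares for the product
$$w\circ z:=(\langle w,z\rangle,\ w_0\bar z+z_0\bar w).$$
The cone $\mathcal S^k_+$ of real positive semidefinite matrices of order $k$ is the cone of squares for $W\circ Z:=(WZ+ZW)/2$. Matrix norms are spectral norms.

The irreducible symmetric cones of rank at most two are second-order cones. Those of rank $k\ge3$ consist of the positive semidefinite Hermitian matrices of order $k$ over the reals, the complex numbers, the quaternions or, if $k=3$, the octonions [6]. Each element of a symmetric cone has a unique square root in the cone. This *principal root* depends continuously on the element.

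We consider the problem
$$\underset{x}{\text{minimize}}\ \ \langle c,x\rangle\quad\text{subject to}\quad g_i(x):=A_ix+b_i\in\mathcal K_i,\quad i=1,\dots,r,\tag{P1}$$
where each $\mathcal K_i$ is one of the cones above, and its reformulation
$$\underset{x,y}{\text{minimize}}\ \ \langle c,x\rangle\quad\text{subject to}\quad g_i(x)-y_i\circ y_i=0,\quad i=1,\dots,r.\tag{P2}$$
Constraint $i$ is *active* if $g_i(x)\notin\operatorname{int}(\mathcal K_i)$. LICQ always refers to (P2). A local minimizer $(x,y)$ of (P2) is *spurious* if $x$ does not solve (P1).

All data, including the points to be tested, are rational, and reductions are polynomial-time many-one reductions. The class $\exists\mathbb R$ consists of the problems reducible to the real solvability of a system of polynomial equations and inequalities. The class $\forall\mathbb R$ consists of their complements, and it contains coNP.

**Lemma 2.1.** *It is $\exists\mathbb R$-hard to decide whether a system $\xi^\top Q_l\xi=0$, $l=1,\dots,L$, with symmetric integer matrices $Q_l$, has a nonzero real solution. This remains true for systems in which every nonzero solution has $\xi_1\ne0$.*

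*Proof.* By [1], it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$. Introduce a first variable $t$, and a new variable $x'$ for each original variable $x$. Replace the equations by $(x-t)^2=0$, $(x+y-z)^2=0$ and $xy=t^2$. For each $x$, add
$$(2x-t)(2t-x)=x'^2.$$
If $t=0$, the added equations force all variables to vanish. If $t=1$, they express $x\in[1/2,2]$. □

The next lemma is a standard way of removing the quantifier "for all $\varepsilon>0$"; see, for example, [15].

**Lemma 2.2.** *Let $\Phi(\varepsilon)$ be an existential formula over the reals with one free variable, whose polynomials have rational coefficients and degree at most four. One can compute an integer $N$, polynomially bounded in the length of $\Phi$, such that the truth value of $\Phi$ is constant on $(0,2^{-2^N}]$.*

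*Proof.* Let $\ell$ be the length of $\Phi$. By [3, Theorem 14.16], $\Phi$ is equivalent to a quantifier-free formula in $\varepsilon$ whose polynomials have integer coefficients of bit size $2^{\operatorname{poly}(\ell)}$. By Cauchy's bound, their positive roots exceed $2^{-2^{\operatorname{poly}(\ell)}}$. □

## 3 Existence of Spurious Local Minimizers

In this section and the next, $\mathcal K_i=\mathcal K^{m_i}$. Let $(x^*,y^*)$ be feasible for (P2), and define
$$\mathcal E:=\{i: m_i\ge3,\ y^*_{i0}=0,\ \bar y^*_i\ne0\},\qquad \mathcal C:=\{d: g_i(x^*+d)\in\mathcal K_i\text{ for all }i\}.$$
For $i\in\mathcal E$, let $u_i:=\bar y_i^*$, and define linear maps $p_i$ and $q_i$ by
$$\overline{A_id}=p_i(d)+q_i(d)u_i,\qquad p_i(d)\perp u_i,\quad q_i(d)\in\mathbb R.$$
For $\varepsilon>0$, consider the generally nonconvex cone
$$\mathcal D_\varepsilon:=\{d:\|p_i(d)\|\le\varepsilon|q_i(d)|\text{ for all }i\in\mathcal E\}.$$

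**Lemma 3.1.** *The point $(x^*,y^*)$ fails to be a local minimizer of (P2) if and only if, for every $\varepsilon>0$, there exists $d\in\mathcal C\cap\mathcal D_\varepsilon$ with $\langle c,d\rangle<0$.*

*Proof.* For $i\in\mathcal E$ we have $\overline{g_i(x^*)}=0$. So, a feasible point $(x^*+d,y)$ satisfies $\overline{A_id}=2y_{i0}\bar y_i$. This gives $d\in\mathcal D_\varepsilon$ whenever $y$ is close enough to $y^*$, and necessity follows.

Conversely, take such vectors $d^k$ for a sequence $\varepsilon_k\to0$. Since $\mathcal C$ is convex and contains zero, we may scale them so that $d^k\to0$. Fix $i$. It suffices to find square roots of $z^k:=g_i(x^*+d^k)$ that converge to $y_i^*$.

*Case 1.* If $\bar y_i^*=0$, take the principal roots, multiplied by $-1$ when $y^*_{i0}<0$.

*Case 2.* Otherwise, let $v:=\bar y_i^*/\|\bar y_i^*\|$ and $e(v):=(1,v)/2$, and write $y_i^*=\eta_+e(v)+\eta_-e(-v)$. There are unit vectors $v^k\to v$ with $\bar z^k\in\mathbb Rv^k$. This is trivial if $m_i=2$. It follows from $\bar z^k\to2y^*_{i0}\bar y^*_i$ if $y^*_{i0}\neq0$, and from $d^k\in\mathcal D_{\varepsilon_k}$ if $i\in\mathcal E$. Thus,
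$$z^k=\zeta^k_+e(v^k)+\zeta^k_-e(-v^k),\qquad 0\le\zeta_\pm^k\to\eta_\pm^2.$$
Replacing $\zeta^k_\pm$ by their square roots, with the signs of $\eta_\pm$, gives the required roots. □

We also need an explicit form of LICQ. For each active index $i$, define
$$\begin{aligned}
s_i(d)&:=A_id,& T_i&:=\mathcal K_i,&&\text{if } g_i(x^*)=0,\\
s_i(d)&:=\langle \Gamma g_i(x^*),A_id\rangle,& T_i&:=\mathbb R_+,&&\text{otherwise,}
\end{aligned}$$
where $\Gamma(z_0,\bar z):=(z_0,-\bar z)$. The kernel of the self-adjoint map $w\mapsto y_i^*\circ w$ is the whole space in the first case, and $\mathbb R\Gamma g_i(x^*)$ in the second. It is $\{0\}\times u_i^\perp$ for $i\in\mathcal E$, and it is trivial for all other indices. Hence,
$$\text{LICQ holds}\iff d\mapsto\big((p_i(d))_{i\in\mathcal E},(s_i(d))_{i\text{ active}}\big)\text{ is onto},\tag{3.1}$$
where $p_i$ is regarded as a map into $u_i^\perp$.

**Example 3.2.** Minimize $x$ subject to $(1,x,0)\in\mathcal K^3$. For $x^*=0$ and $y^*=(0,0,1)$, we have $\mathcal D_\varepsilon=\{0\}$. So, this point is a spurious local minimizer, and it satisfies LICQ.

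In this example, a single constraint causes the failure. The next proof shows that it can also come from a combination of constraints that is hard to find. The graph it uses adapts the reduction for paths with forbidden pairs in [8].

**Proposition 3.3.** *From a 3-CNF formula, one can construct in polynomial time a problem (P1) with $n$ variables and integer data of magnitude at most $n^2$, such that the following statements hold.*

(a) *The objective is $x_1$. One constraint is $\|x\|\le n$, and the others are constraints in $\mathcal K^3$ that are inactive on this ball.*

(b) *The unique solution satisfies nondegeneracy, strict complementarity and the second-order sufficient condition of [7]. All its slack values satisfy [7, Assumption 3.10].*

(c) *If the formula is satisfiable, then (P2) has a spurious local minimizer satisfying LICQ.*

(d) *If the formula is unsatisfiable, then every local minimizer of (P2) is global.*

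*Proof.* Suppose there are $M\ge3$ clauses, each with three occurrences of literals. Two occurrences *conflict* if they lie in the same clause or their literals are complementary. The formula is satisfiable exactly when one can choose an occurrence from each clause without conflicts.

The variables of (P1) are $x_1,\dots,x_M$ and one variable $x_\pi$ for each conflicting pair $\pi$. We construct a graph $H$ whose vertices are the *labels* $(j,0)$, $j=1,\dots,M$, and $(\pi,\pm1)$. A label represents a variable together with a value for it.

Assign $(\pi,1)$ to one member of $\pi$, and $(\pi,-1)$ to the other. For each occurrence in clause $j$, join $(j,0)$ to $(j+1,0)$, with indices modulo $M$, by a path whose inner vertices are the labels assigned to that occurrence. Thus, $H$ is a subdivision of an $M$-cycle with each edge tripled. Every edge of $H$ has an endpoint of the form $(\pi,\pm1)$.

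Call a cycle *consistent* if it contains at most one label of each variable. A cycle formed by two paths of the same clause is inconsistent. Every other cycle uses one path from each clause. Therefore, $H$ has a consistent cycle if and only if the formula is satisfiable.

The problem is to minimize $x_1$ subject to
$$(n,x)\in\mathcal K^{n+1},\qquad (n^2,\ x_j-a,\ x_k-a')\in\mathcal K^3\quad\text{for each edge }\{(j,a),(k,a')\}.$$

(a) This follows from $n^2>n+\sqrt2$.

(b) The solution is $-ne_1$, where $e_1$ is the first coordinate vector. The ball has multiplier $(1,e_1)$, and the other multipliers vanish. Nondegeneracy and strict complementarity are immediate, and the matrix in the second-order condition [7, Definition 3.2] is $I/n$. Since every $x_\pi$ vanishes, each edge constraint has $\overline{g_i(x)}\ne0$. Hence, its slack values satisfy $y_{i0}\ne0$.

(c) Let $(j_1,a_1),\dots,(j_L,a_L)$ be a consistent cycle. Set $x^*_{j_l}:=a_l$, and let the other coordinates be zero. Then $\|x^*\|<n$. For the edge from the $l$-th label to the next, take $y_i^*=(0,n,0)$ or $(0,0,n)$, with the nonzero entry in the position of $x_{j_{l+1}}$. For all other constraints, take principal roots.

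Every $d\in\mathcal D_\varepsilon$ satisfies $|d_{j_l}|\le(\varepsilon/n)|d_{j_{l+1}}|$ around the cycle. For $\varepsilon<1$, all these coordinates vanish, and $d_1$ is one of them. By Lemma 3.1, $(x^*,y^*)$ is a local minimizer. Its value is $0>-n$, so it is spurious. The coordinates $d_{j_l}$ are distinct, so LICQ follows from (3.1).

(d) Let $(x^*,y^*)$ be feasible, with $x^*\ne-ne_1$, and let $\varepsilon>0$. Consider the open cone
$$D:=\{d:\|p_i(d)\|<\varepsilon|q_i(d)|\text{ for all }i\in\mathcal E\},$$
which satisfies $D=-D$. We first show that $D\neq\emptyset$. If $x^*=0$, only the ball constraint can belong to $\mathcal E$, and the claim is clear.

If $x^*\ne0$, then $\mathcal E$ consists of edges whose two labels agree with $x^*$. Any cycle formed by these edges would be consistent, so they form a forest on distinct variables. Each edge requires $(d_j,d_k)$ to lie in a nonempty open double cone in $\mathbb R^2$. Such a cone contains the nonzero points of some line other than the coordinate axes. Starting from a root of each tree, we can thus assign nonzero values satisfying all the requirements. Hence, $D\ne\emptyset$.

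By Lemma 3.1, it remains to find $d\in D$ with $d_1<0$ whose small positive multiples belong to $\mathcal C$.

*Case 1.* If $\|x^*\|<n$, such a vector exists because $D$ is nonempty, open and symmetric.

*Case 2.* If $x^*=ne_1$, then $\mathcal E=\emptyset$, and we take $d=-e_1$.

*Case 3.* Suppose $\|x^*\|=n$ and $x^*\neq\pm ne_1$. The variables in the forest have values in $\{0,\pm1\}$, so some variable outside it is nonzero. That coordinate is unrestricted in $D$. Hence, $D\cap(x^*)^\perp$ is nonempty. It is also symmetric and relatively open, so it contains a vector $d'$ with $d'_1<0$. For small $\delta>0$, the vector $d:=d'-\delta x^*$ lies in $D$ and satisfies $d_1<0$ and $\langle x^*,d\rangle<0$. □

## 4 Local Optimality for Second-Order Cones

We now turn to testing a given point. Fixing the signs of the forms $q_i$ splits $\mathcal D_\varepsilon$ into as many as $2^r$ convex cones. The following result avoids this enumeration.

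**Proposition 4.1.** *For second-order cones, the following problems are reducible to each other:*

(a) *deciding that a feasible point of (P2) is not a local minimizer;*

(b) *deciding that a feasible point of (P1) is not optimal;*

(c) *deciding that a system of linear second-order cone constraints is feasible.*

*Proof.* A system $Ax+b\in\mathcal K$ is feasible exactly when the origin does not minimize $-t$ subject to $Ax+tb\in\mathcal K$ and $t\ge0$. With $y^*=0$, we have $\mathcal E=\emptyset$. By Lemma 3.1, this reduces (c) to both (a) and (b).

The conditions $t^2\le\alpha\beta$ and $\alpha,\beta\ge0$ are equivalent to $(\alpha+\beta,\alpha-\beta,2t)\in\mathcal K^3$. Taking $t=1$ and a new variable $\beta$ expresses the strict inequality $\alpha>0$. This reduces (b) to (c). We reduce (a) to (c) in two steps.

*Step 1.* Consider the following convex system $\Phi(\varepsilon)$. Its unknowns are a family of vectors $d^0$ and $d^{i+},d^{i-}$, $i\in\mathcal E$. We require $\langle c,d^0\rangle<0$ and, for every member $d$ of the family,
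$$d\in\mathcal C,\qquad\langle c,d\rangle\le0,\qquad\|p_i(d)\|\le\varepsilon\,q_i(d^{i+}-d^{i-})\quad\text{for all }i\in\mathcal E.$$
Suppose $d\in\mathcal C\cap\mathcal D_\varepsilon$ and $\langle c,d\rangle<0$. We obtain a solution by setting $d^0=d$, and $(d^{i+},d^{i-})=(d,0)$ or $(0,d)$ according to the sign of $q_i(d)$.

Conversely, list the members of a solution as $d^{(1)},\dots,d^{(L)}$, where $L\le2r+1$. Let $M_i:=\max_k|q_i(d^{(k)})|$, so that $\|p_i(d^{(k)})\|\le2\varepsilon M_i$. Set $d:=\sum_kt_kd^{(k)}$, where the $t_k$ are independent and uniform on $[1,2]$.

Condition on all coefficients except that of a vector attaining $M_i$. We see that $|q_i(d)|<M_i/(4r)$ has probability at most $1/(2r)$. So, for some choice of the coefficients, none of these events occurs. For this choice,
$$\|p_i(d)\|\le4L\varepsilon M_i\le16r(2r+1)\,\varepsilon\,|q_i(d)|\quad\text{for all }i\in\mathcal E.$$
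Moreover, $d/\sum_kt_k\in\mathcal C$ and $\langle c,d\rangle<0$. By Lemma 3.1, the point is not a local minimizer exactly when $\Phi(\varepsilon)$ is solvable for all $\varepsilon>0$.

*Step 2.* By Lemma 2.2, it suffices to take $\varepsilon=2^{-2^N}$. We encode this number by the well-known repeated squaring device (see [14]). The inequality $\|p\|\le2^{-2^N}q$ holds if and only if there are nonnegative $\sigma,t_0,\dots,t_N$ with
$$\|p\|\le\sigma,\qquad t_0\ge2\sigma,\qquad t_k^2\le\sigma t_{k+1}\quad(0\le k<N),\qquad t_N\le q.$$
Indeed, these constraints imply $t_k\ge2^{2^k}\sigma$. Conversely, we can take $\sigma=\|p\|$ and $t_k=2^{2^k}\sigma$. The result is a second-order cone system of polynomial size. □

In two cases, linear algebra suffices.

**Proposition 4.2.** *If no constraint is active at $x^*$, then local optimality of $(x^*,y^*)$ can be decided in polynomial time.*

*Proof.* For $\mathcal J\subseteq\mathcal E$, let $L_{\mathcal J}:=\{d:p_i(d)=0\text{ for all }i\in\mathcal J\}$. Start with $\mathcal J_1:=\mathcal E$. As long as there are $i_k\in\mathcal J_k$ and $d^k\in L_{\mathcal J_k}$ with $q_{i_k}(d^k)\ne0$, set $\mathcal J_{k+1}:=\mathcal J_k\setminus\{i_k\}$. After $N\le r$ deletions, we reach a final set $\mathcal J$. We claim that the point is a local minimizer if and only if $c\perp L_{\mathcal J}$.

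Each $q_i$, $i\in\mathcal J$, is a linear function of $(p_j)_{j\in\mathcal J}$. Hence, $\mathcal D_\varepsilon\subseteq L_{\mathcal J}$ for small $\varepsilon$, and Lemma 3.1 gives sufficiency.

Now suppose that $\langle c,d^{N+1}\rangle\neq0$ for some $d^{N+1}\in L_{\mathcal J}$. Let
$$d(\delta):=\sum_{k=1}^{N+1}\delta^kd^k.$$
Then $p_i(d(\delta))=0$ for $i\in\mathcal J$. Also, $p_{i_k}(d(\delta))=O(\delta^{k+1})$, while $q_{i_k}(d(\delta))$ has a nonzero coefficient of $\delta^k$. Finally, $\langle c,d(\delta)\rangle$ is a nonzero polynomial. So, given $\varepsilon$, one of the vectors $\pm d(\delta)$ satisfies the condition of Lemma 3.1 for small $\delta>0$. □

**Proposition 4.3.** *If LICQ holds at $(x^*,y^*)$, then local optimality can be decided in polynomial time.*

*Proof.* By (3.1), we can complete $(p,s)$ to a rational system of linear coordinates $(p,s,z)$ for $d$. Put $w:=(s,z)$, and let $T$ be the cone of vectors $w$ with $s_i\in T_i$ for all active $i$. If $d\in\mathcal C$, then $w\in T$. If $w\in\operatorname{int}(T)$, then small positive multiples of $d$ lie in $\mathcal C$. Write
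$$\langle c,d\rangle=\sum_{j\in\mathcal E}\langle\nu_j,p_j\rangle+\langle\lambda,w\rangle,\qquad q_i=\sum_{j\in\mathcal E}\langle h_{ij},p_j\rangle+\langle\varphi_i,w\rangle,$$
with $\nu_j,h_{ij}\in u_j^\perp$.

If $\lambda$ is not in the dual cone $T^*$, take $p=0$ and $w\in\operatorname{int}(T)$ with $\langle\lambda,w\rangle<0$. Lemma 3.1 shows that the point is not a local minimizer. So, assume $\lambda\in T^*$.

Call $i\in\mathcal E$ *good* if, for some $M>0$, we have $|\langle\varphi_i,w\rangle|\le M\langle\lambda,w\rangle$ on $T$. This means $M\lambda\pm\varphi_i\in T^*$, which can be checked block by block. The $z$-block of $\varphi_i$ must vanish. Every other block must be a multiple of the corresponding block of $\lambda$, unless the latter is interior to its cone.

Draw an arc $i\to j$ when $h_{ij}\ne0$. Let $\mathcal J$ consist of the indices with $\nu_i\ne0$ and all indices reachable from them. We claim that the point is a local minimizer if and only if every index in $\mathcal J$ is good.

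*Case 1.* Suppose they are all good. For $d\in\mathcal C\cap\mathcal D_\varepsilon$, put $P:=\sum_{i\in\mathcal J}\|p_i\|$. Then $P\le\kappa\varepsilon(P+\langle\lambda,w\rangle)$ for a constant $\kappa$. For small $\varepsilon$, this gives $P\le2\kappa\varepsilon\langle\lambda,w\rangle$, and hence $\langle c,d\rangle\ge0$.

*Case 2.* Otherwise, let $i_0\to\dots\to i_k$ be shortest among all paths from an index with $\nu_i\ne0$ to an index that is not good. For each small $\delta>0$, there is $w\in\operatorname{int}(T)$ with
$$|\langle\varphi_{i_k},w\rangle|=1,\qquad0\le\langle\lambda,w\rangle<\delta^{k+2}.$$
Set $p_{i_0}:=-\delta^{k+1}\nu_{i_0}$ and $p_{i_l}:=\delta^{k+1-l}h_{i_{l-1}i_l}$ for $1\le l\le k$, and let the other $p_j$ vanish.

By minimality, the path has no forward shortcut, the indices $i_0,\dots,i_{k-1}$ are good, and $\nu_{i_l}=0$ for $l\ge1$. Consequently, $|q_{i_k}|=1+O(\delta)$ and
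$$q_{i_l}=\delta^{k-l}\|h_{i_li_{l+1}}\|^2+O(\delta^{k+1-l})\quad(l<k),\qquad\langle c,d\rangle=-\delta^{k+1}\|\nu_{i_0}\|^2+O(\delta^{k+2}).$$
Thus, for any $\varepsilon>0$, we have $d\in\mathcal D_\varepsilon$ and $\langle c,d\rangle<0$ when $\delta$ is small.

In both cases, the claim follows from Lemma 3.1. □

## 5 Local Optimality for Cones of Higher Rank

We now show that neither of the last two propositions extends to matrices of order three, unless P = NP. Both proofs use
$$R:=\begin{bmatrix}1&0&0\\0&1&0\\0&0&-1\end{bmatrix},\qquad S(\alpha,\beta,\gamma):=\begin{bmatrix}\alpha&\beta&\beta\\ \beta&\gamma&\gamma\\ \beta&\gamma&\gamma\end{bmatrix}.$$
The constraint $I+S(\alpha,\beta,\gamma)\in\mathcal S^3_+$ imposes nothing near the origin. Near the slack value $R$, however, its reformulation imposes the equation $\alpha\gamma=\beta^2$.

**Lemma 5.1.** *The following statements hold.*

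(a) *If $Y$ is symmetric, $\|Y-R\|<1/2$ and $Y^2=I+S(\alpha,\beta,\gamma)$, then $\beta=\alpha\theta$ and $\gamma=\alpha\theta^2$ for some $\theta$ with $|\theta|\le2\|Y-R\|$.*

(b) *For small $\alpha$ and $\theta$, the matrix $I+S(\alpha,\alpha\theta,\alpha\theta^2)$ has a symmetric square root $Y$ with $\|Y-R\|=O(|\alpha|+|\theta|)$.*

*Proof.* (a) The matrix $Y$ has a unit eigenvector $v$ with eigenvalue $\eta<-1/2$. From $(R-\eta I)v=(R-Y)v$, we obtain
$$\|(v_1,v_2)\|\le\tfrac23\|Y-R\|<\tfrac13.$$
Hence, $|v_2\pm v_3|>1/2$. The vector $v$ is also an eigenvector of $S$, and it is not orthogonal to $(0,1,-1)\in\ker S$. Therefore, $Sv=0$. With $\theta:=-v_1/(v_2+v_3)$, this equation reads $\beta=\alpha\theta$ and $\gamma=\beta\theta$.

(b) The unit vector $v:=(-\theta,0,1)/\sqrt{1+\theta^2}$ belongs to $\ker S$. Take $Y:=(I+S)^{1/2}(I-2vv^\top)$, and observe that the two factors commute. □

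**Proposition 5.2.** *Let $\mathcal K$ be a fixed irreducible symmetric cone of rank $k\ge3$. For problems with all $\mathcal K_i=\mathcal K$, deciding whether a feasible point of (P2) is a local minimizer is $\forall\mathbb R$-complete. This remains true when no constraint is active.*

*Proof.* Let $\Phi(\varepsilon)$ state that there is a better feasible point within distance $\varepsilon$. By Lemma 2.2, local optimality fails exactly when $\Phi(2^{-2^N})$ holds. This number is defined by the equations $t_0=1/2$ and $t_{j+1}=t_j^2$, $j<N$. So, the problem is in $\forall\mathbb R$.

For hardness, first let $\mathcal K=\mathcal S_+^3$, and take a system as in Lemma 2.1. The variables of (P1) are a scalar $\alpha$, a vector $\xi$ and a symmetric matrix $Z$. We minimize $\xi_1$ subject to $I+S\in\mathcal S_+^3$, where $S$ ranges over
$$S(\alpha,\xi_j,Z_{jj}),\qquad S(\alpha,\ \xi_i+\xi_j,\ Z_{ii}+2Z_{ij}+Z_{jj})\quad(i<j),\qquad S(0,0,\operatorname{tr}(Q_lZ)).$$
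The point to be tested has $(\alpha,\xi,Z)=0$ and every slack matrix equal to $R$. No constraint is active there.

Consider a feasible point whose slack matrices all satisfy $\|Y-R\|<1/2$. By Lemma 5.1(a), the first two families give $\alpha Z=\xi\xi^\top$, and the third gives $\operatorname{tr}(Q_lZ)=0$. Hence, $\xi^\top Q_l\xi=0$ for all $l$. If the system has no nonzero solution, then $\xi=0$, and the tested point is a local minimizer.

Otherwise, the system has a solution $\hat\xi$ with $\hat\xi_1=-1$. Set
$$(\alpha,\xi,Z):=(\delta,\ \delta^2\hat\xi,\ \delta^3\hat\xi\hat\xi^\top).$$
By Lemma 5.1(b), this extends to a feasible point of (P2) at distance $O(\delta)$, with objective value $-\delta^2$. So, the tested point is not a local minimizer.

For a general $\mathcal K$, use the real matrices $\operatorname{diag}(I+S,4I_{k-3})$ and $\operatorname{diag}(R,2I_{k-3})$ in place of $I+S$ and $R$. The construction of better points is unchanged. Only the equations in Lemma 5.1(a) must be checked, since $Y$ may now have nonreal entries.

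If $Y$ is close to $\operatorname{diag}(R,2I_{k-3})$, it has exactly one negative eigenvalue. The corresponding primitive idempotent $C$ is close to $e_3e_3^\top$. By uniqueness of the spectral decomposition [6, Theorems III.1.1 and III.1.2], we have $P-C\in\mathcal K$ for some spectral projector $P$ of $Y^2$.

The matrix $P$ is real and block diagonal, because it is a polynomial in $Y^2$. Moreover,
$$\|Pe_3-e_3\|^2=1-P_{33}\le1-C_{33}.$$
Thus, $S$ has a real eigenvector close to $e_3$. This is the only property used to derive those equations. □

Under LICQ, the entries $\beta$ and $\gamma$ of different blocks must be independent, so the preceding construction is unavailable. Each block can still multiply a linear form by a small nonnegative number. We use this to build a signed sum over paths, in which a negative term is dominated whenever its path has a shortcut. The idea of encoding conflicts by chords comes from hardness proofs for induced paths, such as [4].

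**Proposition 5.3.** *For strictly feasible problems with all $\mathcal K_i=\mathcal S^3_+$, it is coNP-hard to decide whether a feasible point of (P2) is a local minimizer. This remains true if the point satisfies LICQ, the KKT conditions and the second-order necessary condition.*

*Proof.* Take a 3-CNF formula with $N$ Boolean variables and $M\ge1$ clauses. We arrange nodes in layers $V_1,\dots,V_L$, with $L:=N+1+M$:

- For $l\le N$, the layer $V_l$ consists of the two literals of variable $l$.
- The layer $V_{N+1}$ consists of one node $\star$.
- The layer $V_{N+1+j}$ consists of the three occurrences in clause $j$.

For an occurrence $v$, let $\bar v$ be the node of the complementary literal in the first $N$ layers.

The variables of (P1) are a scalar $\sigma_0$ and two scalars $\beta_v,\gamma_v$ for each node. Write $\sigma_l:=\sum_{v\in V_l}\gamma_v$ for $l\ge1$. For $v\in V_l$, define the linear form
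$$\alpha_v:=\begin{cases}\sigma_{l-1},&l\le N,\\ -\sigma_N,&l=N+1,\\ \sigma_{l-1}+\gamma_{\bar v},&l>N+1.\end{cases}$$
We minimize $\sigma_L$ subject to
$$\operatorname{diag}(\sigma_0,1,1)\in\mathcal S_+^3,\qquad I+S(\alpha_v,\beta_v,\gamma_v)\in\mathcal S_+^3\quad\text{for all }v.$$
Taking $\sigma_0>0$ small and the other variables zero gives a strictly feasible point. We test $x^*=0$, with slack matrix $\operatorname{diag}(0,1,1)$ for the first constraint and $R$ for the others.

*Step 1.* The range of $W\mapsto R\circ W$ consists of the symmetric matrices with zero $(1,3)$ and $(2,3)$ entries. For $\operatorname{diag}(0,1,1)$, it consists of those with zero $(1,1)$ entry. The corresponding entries of the constraint functions are exactly the independent variables $\beta_v,\gamma_v,\sigma_0$. So, LICQ holds, and the linearized constraints force the $x$-component of a direction to vanish.

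The KKT conditions hold with multiplier $\Lambda:=(e_2e_3^\top+e_3e_2^\top)/2$ for the nodes of $V_L$, and zero for all other constraints. If $R\circ W=0$, then $W^2$ commutes with $R$, so $\operatorname{tr}(\Lambda W^2)=0$. Hence, the Hessian of the Lagrangian vanishes on the linearized feasible directions. The second-order necessary condition follows.

*Step 2.* By Lemma 5.1(a), nearby feasible points satisfy $\sigma_0\ge0$ and $\gamma_v=z_v\alpha_v$, with small $z_v:=\theta_v^2\ge0$. By Lemma 5.1(b), applied layer by layer, every small $(\sigma_0,z)\ge0$ arises from a nearby feasible point. Expanding the recursion gives
$$\sigma_L=\sigma_0\big(h_+(z)-h_-(z)\big),$$
where $h_+$ and $h_-$ are the following sums of monomials $\prod_{v\in U}z_v$.

- In $h_-$, the set $U$ ranges over the *transversals*, which contain one node from each layer.
- In $h_+$, we choose an occurrence $v$. The set $U$ consists of $\bar v$, $v$, one node from each layer before that of $\bar v$, and one node from each layer after that of $v$.

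In particular, $z_\star$ does not appear in $h_+$.

*Step 3.* Suppose the formula is unsatisfiable. The first $N$ nodes of a transversal define a truth assignment, which falsifies some clause. So, every transversal contains a pair $v,\bar v$. For $0\le z\le1$, its monomial is then at most $z_\star h_+(z)$. Therefore,
$$h_-(z)\le2^N3^Mz_\star h_+(z)\le h_+(z)$$
for small $z\ge0$, and the tested point is a local minimizer.

If the formula is satisfiable, some transversal contains no pair $v,\bar v$. Set $z=\delta$ on this transversal and $z=0$ elsewhere, and let $\sigma_0=\delta$. Then $h_+(z)=0$ and $\sigma_L=-\delta^{L+1}<0$. So, the tested point is not a local minimizer. □

The two classes of cones can also be separated without any complexity assumption.

**Example 5.4.** Minimize $x_{r+1}$ subject to $I+S(\alpha,x_j,x_{j+1})\in\mathcal S^3_+$, $j=1,\dots,r$. Consider the origin, with all slack matrices equal to $R$. By Lemma 5.1, nearby feasible points have objective value $\alpha\theta^{2^r}$, and every small pair $(\alpha,\theta)$ occurs. The point is therefore not a local minimizer, but the decrease within distance $\delta$ is only $O(\delta^{2^r+1})$.

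For $r$ inactive second-order cone constraints, this cannot happen. The points $\pm d(\delta)$ in Proposition 4.2 lift, by the roots in Lemma 3.1, to feasible points at distance $O(\delta)$. One of them decreases the objective by at least a constant times $\delta^{r+1}$.

We collect the results of Sections 3–5 in the main theorem.

**Theorem 5.5.** *For linear problems (P1) with rational data, the following statements hold.*

(a) *For second-order cones, deciding whether (P2) has a spurious local minimizer is strongly NP-hard. This remains true if (P1) has a unique solution, satisfying all the hypotheses of [7, Theorem 4.5(a)].*

(b) *For second-order cones, testing local optimality of a rational feasible point of (P2) is polynomially equivalent to testing optimality in (P1). It takes polynomial time if no constraint is active or if LICQ holds.*

(c) *For products of any fixed irreducible symmetric cone of rank at least three, this test is $\forall\mathbb R$-complete, even if no constraint is active.*

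(d) *For products of $\mathcal S^3_+$, this test is coNP-hard, even at KKT points satisfying LICQ and the second-order necessary condition.*

*Proof.* Item (a) follows from Proposition 3.3, and item (b) from Propositions 4.1–4.3. Items (c) and (d) are Propositions 5.2 and 5.3. □

## 6 Conclusions

The second-order sufficient condition in [7, Theorem 4.5(b)] cannot be replaced by local optimality. Recognizing the linear problems for which local optimality and LICQ still yield a KKT point of the original problem is coNP-hard. At a given point, the slack values excluded in [5, 7] admit an exact convex test for second-order cones. From rank three on, the test is $\forall\mathbb R$-complete even at points where optimality in the original problem simply means $c=0$.

These are worst-case statements about the reformulation, and the difficulty disappears if every slack variable is reset to its principal root. We do not know whether the test remains $\forall\mathbb R$-hard under LICQ. The exact complexity of the existence problem in Theorem 5.5(a) is also left open.
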